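# Covariance Regression with High-Dimensional Predictors and No Common Eigenstructure

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance regression relates a projected variance to predictors through a log-linear model. Its theory for high-dimensional predictors treats the projection as known and assumes that all covariance matrices share their eigenvectors. This paper removes both assumptions. Consider $n$ subjects, each with $T$ observations of a $p$-dimensional response, and an $s$-sparse slope on $q$ predictors. Three regimes arise. For fixed $p$ and continuous predictors, the model alone determines the slope up to $p(p+1)/2$ candidates, and the optimal power of the sample size for estimating them is $(nT)^{-1/\{p(p+1)\}}$. Under a non-collinearity condition that may leave the projection unidentified, the minimax squared error for $p=O(s)$ is $s\log q/(nT)+T^{-1}\sqrt{p/n}$. A polynomial-time algorithm attains it for fixed or moderately growing $p$. Finally, when the covariance matrices vary freely across subjects, the known-projection rate returns. We also construct confidence intervals that are valid in finite samples without any identification condition. In the last regime, with long series, they attain the length given by the inverse Fisher information.

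## 1 Introduction

This paper studies regression with covariance matrix outcomes when the matrices need not share any eigenvector. Subject $i=1,\dots,n$ has predictors $x_i\in\mathbb R^q$ and independent observations $y_{i1},\dots,y_{iT}\sim\mathcal N(0,\Sigma_i)$ in $\mathbb R^p$. The number $q$ may far exceed $n$. The model of Zhao et al. (2021a) postulates a projection $\gamma\in\mathbb R^p$ and a slope $\beta\in\mathbb R^q$ with

$$\log(\gamma^\top\Sigma_i\gamma)=x_i^\top\beta,\qquad i=1,\dots,n. \tag{1}$$

The intercept is absorbed into the length of $\gamma$. In functional neuroimaging, $\gamma$ describes a brain network and $\beta$ describes how its activity depends on the characteristics of a subject.

Model (1) constrains one number per subject, but its theory assumes much more. Zhao et al. (2021b) prove consistency when all $\Sigma_i$ have the same eigenvectors, one of which is $\gamma$. Wang et al. (2021) estimate shared eigenvectors when only some are shared. Green et al. (2026) dispense with a common eigenbasis in a multilevel model, but assume that the population working likelihood identifies the parameters. He, Zou and Zhao (2024), the starting point of this paper, allow $q>n$. They assume a common eigenstructure and derive estimation rates and confidence intervals with $\gamma$ given. They list weaker eigenstructure assumptions and jointly large $p$ and $q$ as open problems.

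The eigenvector assumption says that the network signal is uncorrelated with every orthogonal signal in every subject. Without it, the true parameters are in general not even a stationary point of the existing criterion. It is also unclear whether anything is identified. When the design has rank $n$, every nonzero $\gamma$ satisfies (1) for some $\beta$, so any identification must come from sparsity.

This paper makes three contributions.

- **Identification from the model alone.** For continuous predictors and arbitrary well-conditioned $\Sigma_i$, a confidence set confines all sparse slopes to at most $p(p+1)/2$ shrinking balls. Both this number and the exponent of the radius are sharp (Theorems 5 and 6).
- **Optimal estimation without identifying the projection.** Under a non-collinearity condition, a polynomial-time algorithm estimates $\beta$ with no initial value for $\gamma$. Its squared error contains the term $T^{-1}\sqrt{p/n}$, which is absent from the known-projection theory and is unavoidable when $p=O(s)$ (Theorems 2 and 3).
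- **Valid and adaptive inference.** Our interval for $\beta_j$ needs no identification condition. When subjects are heterogeneous, the estimator has the known-projection rate and the interval has length of order $(nT)^{-1/2}$ (Theorems 4 and 7).

Several tools are borrowed. Replacing $\gamma\gamma^\top$ by a positive semidefinite matrix follows Candès et al. (2013). Products of independent halves are familiar from split-sample instrumental variables (Angrist and Krueger, 1995), and nonconvex corrected losses from Loh and Wainwright (2012). The enlarged hard threshold follows Jain et al. (2014). The intervals combine test inversion (Anderson and Rubin, 1949), optimization over a nuisance confidence set (Berger and Boos, 1994), and debiasing weights (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). The two slow rates have relatives in many weak instruments (Mikusheva and Sun, 2022) and finite mixtures (Heinrich and Kahn, 2018).

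Section 2 treats estimation, Section 3 treats inference, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Estimation

### 2.1 Method

We first explain why a new criterion is needed. Let $S_i$ be the sample covariance matrix of subject $i$. The existing estimator minimizes $\sum_i\{x_i^\top\beta+\gamma^\top S_i\gamma\,e^{-x_i^\top\beta}\}$, with an intercept and a penalty on $\beta$, while holding $\sum_i\gamma^\top S_i\gamma$ fixed. Put

$$\lambda_i=e^{x_i^\top\beta},\qquad h_i=\Sigma_i\gamma/\lambda_i .$$

Even with $S_i=\Sigma_i$, stationarity in $\gamma$ requires $\sum_ih_i\propto\sum_i\lambda_ih_i$. Since $\gamma^\top h_i=1$, this forces the sample covariance of $h_i$ and $\lambda_i$ to vanish. A common eigenvector makes $h_i$ constant, but (1) imposes no such restriction.

For $f,g\in\mathbb R^n$, let $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$, with norm $\|\cdot\|_n$. Products of such vectors are entrywise. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Let $X$ be the design matrix, and write

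$$\mu(b)=(e^{x_i^\top b})_{i\le n},\qquad \Sigma(W)=(\operatorname{tr}W\Sigma_i)_{i\le n}.$$

The same notation applies to other sequences of matrices. Take $T$ even, and let $S_i'$ and $S_i''$ be the sample covariance matrices of the two halves of subject $i$'s observations. Our criterion is

$$F(W,b)=\langle S'(W)-\mu(b),\,S''(W)-\mu(b)\rangle_n. \tag{2}$$

It is unbiased for the lack of fit $\|\Sigma(W)-\mu(b)\|_n^2$, which vanishes at $(\gamma\gamma^\top,\beta)$.

Fix a bound $K\ge2$ and a working sparsity $m$. Define

$$\mathcal B=\{b:\|b\|_0\le m,\ \|b\|_1\le K\},\qquad \mathcal W=\{W\succeq0:\operatorname{tr}W\le Ke^{K^2}\},$$

$$M=nT,\quad L=\log(qM),\quad \delta^2=\frac{(m+p^2)L}{M},\quad \nu=\frac1T\sqrt{\frac pn},\quad \epsilon^2=\delta^2+\nu .$$

**Algorithm 1.** The tuning constants are $\rho_0,\tau,\kappa$ and $C_1$.

1. Let $k_0=\min(m,\lceil4K^2/\rho_0^2\rceil)$. The initial values are all $b\in\mathcal B$ with at most $k_0$ nonzero entries, each a multiple of $\rho_0/(2\sqrt{k_0})$.
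2. From each initial value, alternate the following updates $\lceil C_1\log M\rceil$ times, and finish with (a).
   - (a) Find $W\in\mathcal W$ with $\operatorname{tr}\{\nabla_WF(W,b)(W-W')\}\le1/M$ for all $W'\in\mathcal W$.
   - (b) Keep the $m$ entries of $b-\tau\nabla_bF(W,b)$ that are largest in absolute value. Project the result onto the $\ell_1$ ball of radius $K$ to obtain the new $b$.
3. Keep the runs with $F(W,b)\le C_1\epsilon^2$. Return a maximal subset whose slopes are more than $\kappa/2$ apart.

Update (a) asks only for an approximate stationary point. For a smooth function on a compact convex set, $t$ Frank–Wolfe iterations produce a point with stationarity gap $O(t^{-1/2})$ (Lacoste-Julien, 2016). Here each iteration computes one extreme eigenvector.

### 2.2 Asymptotic properties

A *solution* is a pair $(\gamma,\beta)$ satisfying (1) with $\|\beta\|_0\le s$ and $\|\beta\|_1\le K$. There may be several solutions. We impose the following conditions.

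- **(A1)** (Predictors) The $x_i$ are independent and identically distributed, with mean zero, $\|x_i\|_\infty\le K$, sub-Gaussian norm at most $K$, and $\mathbb E x_ix_i^\top\succeq K^{-1}I$.
- **(A2)** (Outcomes) We have $K^{-1}I\preceq\Sigma_i\preceq KI$. Given all $(x_i,\Sigma_i)$, the $y_{it}$ are independent $\mathcal N(0,\Sigma_i)$.
- **(A3)** (Dimensions) For a large $C_0$ and a small $c_0$, we have $m\ge C_0s$, $(m+p)L\le c_0n$, $m^2L\le M$ and $T\ge p+\log n$.

The $\Sigma_i$ may depend on the whole design in any way. Under (A1) and (A2), every solution has $\gamma\gamma^\top\in\mathcal W$.

A solution is *$\kappa$-regular* if

$$\|\Sigma(W)-\mu(b)\|_n\ge\kappa\|b-\beta\| \tag{3}$$

for all $W\in\mathcal W$ and all $b\in\mathcal B$ with $\|b-\beta\|\le\kappa$. This is a restricted eigenvalue condition for an unknown projection. To first order, it says that changing $W$ cannot imitate a sparse change of slope.

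Throughout, $\alpha\in(0,1/2)$ is fixed. Constants depend only on $K$, on $\alpha$, and on $\kappa$ where regularity is used. In statements with fixed $p$, they may also depend on $p$.

Regularity holds when every other source of variation in $\Sigma_i$ has a subject-specific part.

**Proposition 1.** *Assume (A1), let $(\gamma,\beta)$ be a solution, and suppose that*

$$\Sigma_i=e^{x_i^\top\beta}A_0+\sum_{l=1}^k\{\phi_l(x_i)+g_{il}\}A_l \tag{4}$$

*for fixed symmetric matrices $A_l$ and independent, identically distributed $(x_i,g_i)$. Suppose that $\phi(x_i)$ is sub-Gaussian and that $g_i$ is centered and sub-Gaussian given $x_i$, both with norm at most $K'$. Suppose also that $\mathbb E g_ig_i^\top\succeq I/K'$. There are $c,C,\kappa>0$, depending only on $K$ and $K'$, with the following property. If $(m+k)L\le cn$, then with probability at least $1-Ce^{-cn}$,*

$$\|\Sigma(W)-\mu(b)\|_n\ge\kappa\Big[\|b-\beta\|+|\operatorname{tr}WA_0-1|+\Big\{\sum_{l\ge1}(\operatorname{tr}WA_l)^2\Big\}^{1/2}\Big]$$

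*for all symmetric $W$ and all $b\in\mathcal B$.*

The $A_l$ need not commute and may be arbitrarily small. They may also be too few to identify $\gamma$.

**Theorem 2.** *Assume (A1)–(A3). The tuning constants can be chosen so that, with probability at least $1-\alpha$, Algorithm 1 runs in time polynomial in $(n,T,p,q)$ and has the following properties.*

1. *Every returned pair satisfies $\|\Sigma(\hat W)-\mu(\hat b)\|_n\le C\epsilon$.*
2. *For every $\kappa$-regular solution, exactly one returned slope $\hat b$ lies within $\kappa$ of $\beta$, and*

$$\|\hat b-\beta\|^2\le C\left\{\frac{(m+p^2)L}{nT}+\frac1T\sqrt{\frac pn}\right\}.$$

The next theorem shows that a term of the second kind is necessary.

**Theorem 3.** *Fix any predictor distribution satisfying (A1). Assume (A3), $p\ge2$ and $q\ge4s$. There is a family of models satisfying (A2) and the conditions of Proposition 1, with $K'$ depending only on $K$, on which every estimator satisfies*

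$$\sup_P\,P\left[\|\hat\beta-\beta\|^2\ge c\left\{\frac{s\log(q/s)}{nT}+\frac1T\sqrt{\frac{\min(p,s)}n}\right\}\right]\ge\frac14 .$$

In this family, with high probability, (3) holds on all of $\mathcal B$ and Algorithm 1 returns a single slope. Suppose that $m\asymp s$, $L\asymp\log(q/s)$ and $p=O(s)$. Theorem 3 and Theorem 5(2) below then show that the minimax squared error under this global form of (3) has order

$$\frac{s\log q}{nT}+\frac1T\sqrt{\frac pn}. \tag{5}$$

Algorithm 1 attains (5) if also $p^2=O(s)$ or $p^3L^2=O(n)$, and in particular for fixed $p$. Thus not knowing the projection costs nothing in rate exactly when $s\log q\gtrsim\sqrt{np}$. Below this boundary, doubling $T$ is worth as much as quadrupling $n$.

### 2.3 Extension

The second term in (5) comes from subject-specific variation that is too small to detect. It disappears when that variation is substantial.

- **(A4)** (Heterogeneity) The pairs $(x_i,\Sigma_i)$ are independent and identically distributed, with a nonrandom solution $(\gamma,\beta)$. Every symmetric $U$ with $\gamma^\top U\gamma=0$ satisfies $\mathbb E\operatorname{Var}(\operatorname{tr}U\Sigma_i\mid x_i)\ge K^{-1}\|U\|_F^2$.

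Under (A4), $\Sigma_i$ fluctuates in every direction that (1) leaves free. This is the opposite of a common eigenstructure.

**Theorem 4.** *Fix $p$ and assume (A1)–(A4). With probability at least $1-\alpha$, Algorithm 1 returns a single pair, and repeating Step 2 from its slope gives*

$$\|\hat b-\beta\|+\|\hat W-\gamma\gamma^\top\|_F\le C\sqrt{mL/M}.$$

For $m\asymp s$ and $L\asymp\log q$, this is the rate that He, Zou and Zhao (2024) give for a known projection under an irrepresentability condition.

## 3 Inference

### 3.1 Method

Let $D=p(p+1)/2$ and $\delta_1^2=p^2mL/M$. Let $\mathcal G_D$ consist of all vectors $\sum_{k=0}^Dc_k\mu(b_k)$ with $b_k\in\mathcal B$ and $\sum_k|c_k|\le1$. The joint confidence set $\mathcal C$ contains the pairs $(v,b)$ with $vv^\top\in\mathcal W$ and $b\in\mathcal B$ that pass two tests:

$$F(vv^\top,b)\le C_2\nu, \tag{6}$$

$$|\langle g,S(vv^\top)-\mu(b)\rangle_n|\le C_2\delta_1(\|g\|_n+\delta_1)\quad\text{for all }g\in\mathcal G_D. \tag{7}$$

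Test (6) detects lack of fit in any direction. Test (7) is more sensitive in the directions that separate competing slopes.

Projecting $\mathcal C$ onto one coordinate gives an unnecessarily long interval, so we debias first.

**Algorithm 2.** The inputs are a coordinate $j$, a level $\alpha'$, an even pilot length $T_0<T$, a tolerance $\rho_n$ and a large constant $C_3$.

1. Compute $S_i^{(0)}$ from the first $T_0$ observations of each subject and $S_i^{(1)}$ from the other $T_1=T-T_0$.
2. Using only the first $T_0$ observations, minimize $F(vv^\top,b)$ over $vv^\top\in\mathcal W$ and $b\in\mathcal B$. At a minimizer, set $\hat h_i=S_i^{(0)}v\,e^{-x_i^\top b}$.
3. Let $\omega$ minimize $\|\omega\|_n$ subject to the constraints below, with $\omega=0$ if they are infeasible:
$$\|n^{-1}X^\top\omega-e_j\|_\infty\le C_3\sqrt{L/n},\qquad \Big\|n^{-1}\sum_i\omega_i\hat h_i\Big\|\le\rho_n,\qquad \|\omega\|_\infty\le C_3\sqrt{\log n}.$$
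4. Define
$$t(v,b)=b_j+n^{-1}\sum_i\omega_i\{v^\top S_i^{(1)}v\,e^{-x_i^\top b}-1\}.$$
5. Let $\zeta$ be the $1-\alpha'$ quantile of $|n^{-1}\sum_i\omega_i(Q_i/T_1-1)|$, where the $Q_i$ are independent $\chi^2_{T_1}$ variables. Return
$$\mathcal I_j=\big[\inf_{\mathcal C}t-\zeta,\ \sup_{\mathcal C}t+\zeta\big].$$

### 3.2 Asymptotic properties

Identification from (1) alone requires some continuity of the predictors. If $\Sigma_i$ depends only on one binary predictor, every projected variance is log-linear in it.

- **(A5)** (Continuous predictors) There is a constant $\varrho>0$ such that the projection of $x_i$ onto any subspace of dimension at most $D+1$ has density at least $\varrho$ on the centered ball of radius $\varrho$.

For fixed $p$, this holds for every log-concave distribution satisfying (A1), including the uniform distribution on a cube (Lovász and Vempala, 2007, Theorem 5.14).

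**Theorem 5.** *Assume (A1)–(A3), and take $C_2$ large enough in terms of $K$ and $\alpha$. With probability at least $1-\alpha$, the following hold.*

1. *The set $\mathcal C$ contains every solution.*
2. *If $(v,b)\in\mathcal C$ and $b$ is within $\kappa$ of the slope $\beta$ of a $\kappa$-regular solution, then $\|b-\beta\|^2\le C\{(m+p)L/M+\nu\}$.*
3. *Suppose that $p$ is fixed and (A5) holds, and let constants depend also on $\varrho$. Let $D_0\le D$ be the dimension of the linear span of $\Sigma_1,\dots,\Sigma_n$. Then the slopes in $\mathcal C$ lie in at most $D_0$ balls of radius*

$$C(mL/M)^{1/(2D_0)}\le C(mL/M)^{1/\{p(p+1)\}}.$$

Part (3) requires nothing of the covariance matrices beyond (A2). Neither the bound $D$ nor the exponent can be improved.

**Theorem 6.** *Fix $p\ge2$ and a predictor distribution satisfying (A1).*

1. *Some model satisfying (A2), not depending on $n$ or $T$, has solutions with $D$ distinct $1$-sparse slopes.*
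2. *There are a model $P_0$ satisfying (A2) and a segment in $\mathbb R^q$ of length $cM^{-1/\{p(p+1)\}}$ with the following property. Suppose a confidence set covers the slope of each solution with probability at least $1-\alpha$ in every model satisfying (A2). Then, under $P_0$, it contains on average at least a fraction $1-2\alpha$ of the segment.*

We turn to the interval. Under (A4), let $J$ be the second-moment matrix of $(x_i^\top,h_i^\top)^\top$.

**Theorem 7.** *Assume (A1)–(A3).*

1. *For any solution, $P(\beta_j\in\mathcal I_j)\ge1-\alpha-\alpha'$.*
2. *Fix $p$, assume (A4), and let $n\to\infty$ with $mL=o(\sqrt n)$ and $\sqrt n\ll T_0\ll T$. Choose $n^{-1/2}+T_0^{-1/2}\ll\rho_n\ll n^{-1/4}$. Then the half-length of $\mathcal I_j$ is at most*

$$\{1+o_P(1)\}\,\Phi^{-1}(1-\alpha'/2)\sqrt{2(J^{-1})_{jj}/M},$$

*where $\Phi$ is the standard normal distribution function.*

The limiting length does not depend on $\alpha$, which may therefore be taken arbitrarily small.

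The variance $2(J^{-1})_{jj}/M$ is the inverse Fisher information when the rest of each $\Sigma_i$ is a nuisance parameter. Indeed, a perturbation $(\dot\gamma,\dot\beta)$ preserves (1) to first order exactly when

$$\gamma^\top\dot\Sigma_i\gamma/\lambda_i=x_i^\top\dot\beta-2h_i^\top\dot\gamma .$$

By the Cauchy–Schwarz inequality, the least information $\frac T2\operatorname{tr}\{(\Sigma_i^{-1}\dot\Sigma_i)^2\}$ under this constraint is $\frac T2(x_i^\top\dot\beta-2h_i^\top\dot\gamma)^2$. The cost of the unknown projection is thus the cost of adjusting for $h_i$ as additional covariates.

## 4 Discussion

A common eigenstructure is not needed for identification, computation or inference in covariance regression. The attainable accuracy depends instead on whether a change of projection can imitate a change of slope. It can do so to order $p(p+1)/2$ and no further. Subject-specific variation prevents the imitation, so heterogeneity in the covariance matrices helps.

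Several questions remain. The bounds in Theorems 3 and 5(2) do not match in $p$ when $s\ll p$, and we do not know whether polynomial-time methods must pay the $p^2$ term in Theorem 2. Theorems 5(3) and 6 differ by the factor $(mL)^{1/\{p(p+1)\}}$. The degree of the running time of Algorithm 1 depends on $K$ and $\kappa$, and we do not claim that $\mathcal C$ can be computed in polynomial time. Data-driven tuning and temporally dependent observations are also left open.

## Appendix

Write $N_i'=S_i'-\Sigma_i$, $N_i''=S_i''-\Sigma_i$ and $N_i=S_i-\Sigma_i$. When finitely many events are intersected, each is taken at a suitable fraction of $\alpha$.

We use Bernstein's inequality and two standard facts (Vershynin, 2018). First, a unit ball in dimension $k$ has an $a$-net of size at most $(3/a)^k$ for $a\le1$. Second, for $\ell$ independent copies of a sub-Gaussian vector in $\mathbb R^k$, with probability at least $1-2e^{-u}$ the sample second-moment matrix differs from its mean in operator norm by at most

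$$C\{\sqrt{(k+u)/\ell}+(k+u)/\ell\}. \tag{A.1}$$

### A.1 Additional theoretical results

**Lemma A.1.** *Assume (A1). For each $\theta>0$ there is $c_\theta>0$ such that, if $mL\le c_\theta n$, the following hold with probability at least $1-Ce^{-c_\theta n}$. For all $a\in\mathbb R$ and all $3m$-sparse $d$,*

$$c(|a|+\|d\|)\le\|a+Xd\|_n\le C(|a|+\|d\|).$$

*If also $\|d\|_1\le2K$ and $\|d\|\le c_\theta$, then $\|(Xd)^2\|_n\le\theta\|d\|$.*

*Proof.* The first claim follows from (A.1) applied to $(1,x_i)$ and a union bound over supports.

For the second, fix $\vartheta\in(0,1)$. A union bound over supports and sets of rows gives

$$\|\mathbf 1_RXd\|_n^2\le C\{\vartheta\log(e/\vartheta)+mL/n\}\|d\|^2$$

for every set $R$ of at most $\vartheta n$ rows. Take $R$ to be the rows with $|x_i^\top d|>\|Xd\|_n/\sqrt\vartheta$. Since $|x_i^\top d|\le2K^2$,

$$\|(Xd)^2\|_n\le2K^2\|\mathbf 1_RXd\|_n+\|Xd\|_n^2/\sqrt\vartheta .$$

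Choose $\vartheta$ small, and then $c_\theta$ small. ∎

**Lemma A.2.** *Assume (A2) and (A3), and condition on all $(x_i,\Sigma_i)$. Let $\mathcal G\subset[-C,C]^n$ have a $1/M$-net in the maximum norm of size at most $e^H$. With probability at least $1-\alpha$, for all $g\in\mathcal G$ and all symmetric $U,U'$,*

$$|\langle g,N(U)\rangle_n|\le C\|U\|_*\left\{\|g\|_n\sqrt{\frac{H+p}M}+\frac{H+p}M\right\}, \tag{A.2}$$

$$|\langle N'(U),N''(U')\rangle_n|\le C\nu\|U\|_*\|U'\|_*. \tag{A.3}$$

*Proof.* By (A.1) and $T\ge p+\log n$, we may work on the event that all $\|N_i'\|$ and $\|N_i''\|$ are at most $C$. For fixed $g$ and a unit vector $v$, Bernstein's inequality gives, with probability at least $1-2e^{-u}$,

$$|\langle g,N(vv^\top)\rangle_n|\le C\{\|g\|_n\sqrt{u/M}+\|g\|_\infty u/M\}. \tag{A.4}$$

Take a union bound over the net of $\mathcal G$ and a $1/4$-net of the sphere. This bounds $\|n^{-1}\sum_ig_iN_i\|$ on the net of $\mathcal G$. Passing to all of $\mathcal G$ costs $C/M$, and duality gives (A.2).

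For (A.3), it suffices up to a factor of four to take $U=vv^\top$ and $U'=ww^\top$ with $v,w$ in the $1/4$-net. Put $a_i=w^\top N_i''w$. The variables $T\min(a_i^2,C^2)$ are independent with bounded sub-exponential norms. Since $p\le n$, a union bound gives $\|a\|_n^2\le C/T$ for every $w$ in the net. Now condition on $N''$ and apply (A.4) to $N'$ with $g=a$ and $u=Cp$. The resulting bound is $C(\nu+p/M)\le C\nu$. ∎

We record two consequences. Write $r=\Sigma(W)-\mu(b)$. As $(W,b)$ ranges over $\mathcal W\times\mathcal B$, these vectors form a class with $H\le C(m+p^2)L$. Since

$$F=\|r\|_n^2+2\langle r,N(W)\rangle_n+\langle N'(W),N''(W)\rangle_n,$$

Lemma A.2 gives

$$\big|F(W,b)-\|r\|_n^2\big|\le\tfrac12\|r\|_n^2+C\epsilon^2. \tag{A.5}$$

For $W$ of rank one, $H\le C(m+p)L$, so (A.5) holds with $p^2$ replaced by $p$ in $\epsilon^2$.

Next apply (A.2) to the vectors $\mu(b)Xu/\sqrt m$, where $b\in\mathcal B$ and $u$ is a $3m$-sparse unit vector. Here $H\le CmL$, and (A3) gives $m(mL+p)\le2M$. Together with Lemma A.1, this yields

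$$|\langle\mu(b)Xu,N(W)\rangle_n|\le C\delta\qquad\text{for all }W\in\mathcal W. \tag{A.6}$$

**Lemma A.3.** *Fix $p$, and assume (A1), (A5) and $mL\le cn$. With probability at least $1-Ce^{-cn}$, for all $1\le k\le D$, all $b_0,\dots,b_k\in\mathcal B$ and all coefficients with $\sum_l|c_l|=1$,*

$$\Big\|\sum_{l=0}^kc_l\mu(b_l)\Big\|_n\ge c\rho^k-C/M,\qquad\text{where }\rho=\min_{l\ne l'}\|b_l-b_{l'}\|.$$

*Proof.* Fix the parameters, with $\rho>0$. Put $g(x)=\sum_lc_le^{x^\top b_l}$, and let $E$ be the span of the $b_l$. There is a unit $u\in E$ for which the numbers $a_l=u^\top b_l$ are at least $c\rho$ apart, because a random direction works with positive probability.

For $y\in E\cap u^\perp$ with $\|y\|\le\varrho/2$, consider

$$\varphi(t)=g(y+tu)=\sum_l\tilde c_le^{a_lt},\qquad |t|\le\varrho/2 .$$

Here $\max_l|\tilde c_l|\ge c$ and $|a_l|\le K$. Let $Z$ be the norm of $(\varphi(0),\dots,\varphi^{(k)}(0))$. The identity

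$$\tilde c_l\prod_{l'\ne l}(a_l-a_{l'})=\Big[\prod_{l'\ne l}(\partial_t-a_{l'})\varphi\Big](0)$$

shows that $Z\ge c\rho^k$.

The function $\varphi$ solves $\prod_l(\partial_t-a_l)\varphi=0$. Solutions of this equation depend continuously on the initial data and on $(a_l)\in[-K,K]^{k+1}$, including where the $a_l$ coincide. Nonzero initial data give a nonzero solution. By compactness, $\|\varphi\|_{L^2}\ge cZ$ and $\|\varphi\|_\infty\le CZ$. Hence $|\varphi|\ge c\rho^k$ on a set of length at least $c$.

Integrating over $y$ and using (A5) gives $P\{|g(x_i)|\ge c\rho^k\}\ge c$. A binomial tail bound then shows that the empirical norm of $g$ is at least $c\rho^k$, except with probability $e^{-cn}$. The parameters have an $\ell_1$-net of mesh $1/M$ and size $e^{CmL}$. A union bound over this net finishes the proof, since moving to it changes both sides by at most $C/M$. ∎

### A.2 Proof of Proposition 1

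Put $a=\operatorname{tr}WA_0$, $w_l=\operatorname{tr}WA_l$, $d=b-\beta$ and $\Lambda=|a-1|+\|w\|+\|d\|$. Let $\Psi$ and $G$ have rows $\phi(x_i)^\top$ and $g_i^\top$. Then

$$\Sigma(W)-\mu(b)=Gw+z,\qquad z=a\mu(\beta)-\mu(b)+\Psi w .$$

By (A.1), $\|\Psi w\|_n\le C\|w\|$ and $c\|w\|\le\|Gw\|_n\le C\|w\|$.

Let $a'$ be the point of $[e^{-2K^2},e^{2K^2}]$ nearest to $a$. Then

$$|a-e^{x_i^\top d}|\ge|a-a'|+c|\log a'-x_i^\top d| .$$

Lemma A.1 therefore gives $\|a\mu(\beta)-\mu(b)\|_n\ge c(|a-1|+\|d\|)$. It follows that $\|Gw\|_n^2+\|z\|_n^2\ge c\Lambda^2$.

It remains to bound the cross term. Condition on $X$. For a unit $w$ and a fixed $f$ with $\|f\|_n\le C$,

$$P(|\langle Gw,f\rangle_n|>\theta)\le2e^{-cn\theta^2}.$$

Apply this to $f=\mu(\beta)$, to $f=\Psi w'$ for unit $w'$, and to

$$f=\frac{\mu(b)-\mu(\beta)}{\|d\|}=\frac{Xd}{\|d\|}\int_0^1\mu(\beta+td)\,dt .$$

The last vector is a Lipschitz function of $(b,d/\|d\|)$, with a constant polynomial in $m$. Nets of total size $e^{C(m+k)L}$ therefore give $|\langle Gw,z\rangle_n|\le C\theta\Lambda^2$ uniformly. Taking $\theta$ to be a small constant proves the claim. ∎

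### A.3 Proofs of Theorems 2 and 4

Work on the events of Lemma A.1, (A.3), (A.5) and (A.6), and of (A.2) for the classes $\{\Sigma(W)-\mu(b)\}$ and $\{\mu(b)-\mu(b')\}$. None of these events depends on a particular solution.

Fix a $\kappa$-regular solution. Let $\rho_0=\min(\kappa,c_\theta)$, with $\theta$ chosen below. Consider an iterate $b$ with $d=b-\beta$ and $\|d\|\le\rho_0$. Let $W$ be the result of update (a), and put

$$\Delta=W-\gamma\gamma^\top,\qquad r=\Sigma(W)-\mu(b),\qquad z=\mu(b)-\mu(\beta).$$

Then $\Sigma(\Delta)=r+z$ and $\|z\|_n\le C\|d\|$.

*Update (a).* The derivative of $F(\cdot,b)$ in the direction $\Delta$ is at most $1/M$. It equals

$$2\langle r+z,r\rangle_n+2\langle r+z,N(W)\rangle_n+2\langle r,N(\Delta)\rangle_n+\langle N'(\Delta),N''(W)\rangle_n+\langle N'(W),N''(\Delta)\rangle_n .$$

By Lemma A.2,

$$\langle r+z,r\rangle_n\le C\delta(\|r\|_n+\|d\|+\delta)+C\nu\|\Delta\|_*. \tag{A.7}$$

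Since $\|\Delta\|_*\le C$, this implies

$$\|r\|_n\le C(\|d\|+\epsilon),\qquad -\langle z,r\rangle_n\ge\|r\|_n^2-C\epsilon(\|d\|+\epsilon). \tag{A.8}$$

*The gradient.* The vector $\nabla=\nabla_bF(W,b)$ satisfies

$$\nabla^\top u=-2\langle\mu(b)Xu,\,r+N(W)\rangle_n .$$

By (A.6) and (A.8), its restriction to any set $R$ of at most $3m$ coordinates obeys $\|\nabla_R\|\le C(\|d\|+\epsilon)$.

Taylor's theorem and Lemma A.1 give $\|\mu(b)Xd-z\|_n\le C\theta\|d\|$. Hence

$$\tfrac12\nabla^\top d\ge\|r\|_n^2-C\theta\|d\|\,\|r\|_n-C\epsilon(\|d\|+\epsilon).$$

Choose $\theta$ so that $C\theta\le\kappa/2$. Regularity gives $\|r\|_n\ge\kappa\|d\|$, and therefore

$$\nabla^\top d\ge\tfrac12\kappa^2\|d\|^2-C\epsilon^2 .$$

*Update (b).* Let $A$ be the set of retained coordinates, and let $R$ be its union with the supports of $b$ and $\beta$. Put $y=b-\tau\nabla_R$, so that the thresholded vector is $y_A$. For a small constant $\tau$, the two gradient bounds give

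$$\|y-\beta\|^2\le(1-\tau\kappa^2/2)\|d\|^2+C\epsilon^2 .$$

Let $B=\operatorname{supp}(\beta)\setminus A$. Then $y_A-\beta=(y-\beta)_{A\cup B}-y_B$. If $B$ is nonempty, $A$ contains at least $m-s$ coordinates outside the support of $\beta$, and each dominates every entry of $y_B$ in absolute value. Thus

$$\|y_A-\beta\|\le\{1+\sqrt{s/(m-s)}\}\|y-\beta\| .$$

Projection onto the $\ell_1$ ball increases neither the support nor the distance to $\beta$. For large $C_0$, the next iterate $b^+$ consequently satisfies

$$\|b^+-\beta\|^2\le(1-\tau\kappa^2/4)\|d\|^2+C\epsilon^2 .$$

By (A3), $\epsilon$ is as small as needed when $c_0$ is small. The iterates therefore stay within $\rho_0$ of $\beta$, and they are within $C\epsilon$ after $O(\log M)$ rounds.

*Initialization and selection.* Keep the $k_0$ largest entries of $\beta$ and round them toward zero on the grid. Each operation moves the vector by at most $\rho_0/2$, so some initial value is within $\rho_0$ of $\beta$. By (A.8) and (A.5), its run passes the test in Step 3 when $C_1$ is large.

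Conversely, (A.5) shows that every run passing the test has $\|r\|_n\le C\epsilon$. This is claim (1). By (3), any such run with slope within $\kappa$ of $\beta$ has slope within $C\epsilon$ of it. Maximality ensures that one of these runs is returned, and separation ensures that only one is. This is claim (2).

There are at most $(Cq)^{k_0}$ initial values, and $k_0$ is bounded. Since all $\|S_i'\|$ and $\|S_i''\|$ are bounded, update (a) takes $O(M^2)$ Frank–Wolfe iterations. This proves Theorem 2.

For Theorem 4, take $A_0=\gamma\gamma^\top/\|\gamma\|^4$, and let $A_1,\dots,A_{D-1}$ be an orthonormal basis of the symmetric $U$ with $\gamma^\top U\gamma=0$. Put $\phi_l(x_i)=\mathbb E(\operatorname{tr}A_l\Sigma_i\mid x_i)$. Under (A4), Proposition 1 applies and gives

$$\|\Sigma(W)-\mu(b)\|_n\ge c(\|b-\beta\|+\|W-\gamma\gamma^\top\|_F)\quad\text{on }\mathcal W\times\mathcal B. \tag{A.9}$$

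Thus a single pair is returned. Moreover, the last term of (A.7) is now at most $C\nu\|r\|_n\le C\delta\|r\|_n$. The contraction argument then holds with $\delta$ in place of $\epsilon$, and (A.8) and (A.9) bound the error of $\hat W$. ∎

### A.4 Proof of Theorem 3

We use the following form of Fano's inequality. If $\ell\ge2$ distributions each have Kullback–Leibler divergence at most $c\log\ell$ from one reference distribution, for a small absolute $c$, then every test among them has maximal error at least $1/4$. For $\ell<4$, this follows from Pinsker's inequality. It suffices to obtain the two terms separately. Index the response coordinates by $0,\dots,p-1$, and let $\sigma_i$ be independent random signs.

*The first term.* Take $\gamma=e_0$ and

$$\Sigma_i=\operatorname{diag}\{e^{x_i^\top\beta},(1+\sigma_i/4)I\}.$$

This has the form (4). There are at least $\max(2,e^{cs\log(q/s)})$ unit $s$-sparse vectors at mutual distance at least $1/2$ (Raskutti et al., 2011). Scale them so that $\|\beta\|^2=c's\log(q/s)/M$. By (A3), $\|\beta\|_1$ is small, so (A2) holds. The divergence from the model with $\beta=0$ is at most $CM\|\beta\|^2$, and Fano's inequality applies for small $c'$.

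*The second term: construction.* Let $k=\min(s,p-1)$ and $\eta^2=c'T^{-1}\sqrt{k/n}$. By (A3), both $\eta^2k$ and $\eta^2T$ are at most $c'$. Vectors and matrices below are padded with zeros where needed. For $z=(z_0,z')\in\mathbb R^{1+k}$, define

$$E(z)=\begin{pmatrix}2z_0&z'^\top\\ z'&0\end{pmatrix}.$$

Let the $z_i$ be independent and uniform on the sphere of radius $\sqrt{k+1}$. Put $\bar x_i=(0,x_{i1},\dots,x_{ik})$ and $B_i=\operatorname{diag}\{1-\sigma_i/4,(1+\sigma_i/4)I\}$. The reference model has

$$\Sigma_i^0=B_i+\eta E(\bar x_i+z_i).$$

For a unit $u\in\mathbb R^k$, set

$$\gamma=(1,u)/\sqrt2,\qquad \beta=\eta u,\qquad t_i=\gamma^\top z_i,\qquad \tilde z_i=z_i-t_i\gamma,$$

$$\Sigma_i^u=B_i+\eta E(\bar x_i+\tilde z_i)+2(e^{x_i^\top\beta}-1-x_i^\top\beta)e_0e_0^\top .$$

We have $\gamma^\top B_i\gamma=1$ and $\gamma^\top E(z)\gamma=\sqrt2\,\gamma^\top z$, so (1) holds. All eigenvalues lie in $[1/2,2]$ for small $c'$. Since $\tilde z_{i0}=-u^\top\tilde z_i'$, we can also write

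$$\Sigma_i^u=2e^{x_i^\top\beta}e_0e_0^\top+(1+\sigma_i/4)\operatorname{diag}(-1,I)+\eta\sum_{l=1}^k(x_{il}+\tilde z_{il})(e_0e_l^\top+e_le_0^\top-2u_le_0e_0^\top).$$

The vector $\tilde z_i'$ is sub-Gaussian with covariance $I-uu^\top/2$. The conditions of Proposition 1 therefore hold with constants independent of $\eta$ and $p$.

*The second term: divergence.* Fix $u$ and reveal $(x_i,\sigma_i,\tilde z_i,|t_i|)$, which can only increase the divergence. The sign of $t_i$ remains uniform. After whitening by $\Sigma_i^u$, we must compare $\mathcal N(0,I)^{\otimes T}$ with the equal mixture of $\mathcal N(0,I+U\pm V)^{\otimes T}$, where

$$\|V\|_F\le a,\qquad \|U\|_F\le a^2,\qquad a=C(\eta|t_i|+|x_i^\top\beta|)\le1/4 .$$

Let $\ell_\pm$ be the log-likelihood ratios of the two components against $\mathcal N(0,I)^{\otimes T}$, and put $Z=(\ell_+-\ell_-)/2$. Since $\log\cosh Z\ge Z^2/2-Z^4/12$, the conditional divergence is at most

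$$-\tfrac12\mathbb E(\ell_++\ell_-)-\tfrac12\mathbb EZ^2+\tfrac1{12}\mathbb EZ^4. \tag{A.10}$$

With $A_\pm=U\pm V$, expansion of the Gaussian divergence gives

$$-\mathbb E\ell_\pm=T\{\tfrac14\operatorname{tr}A_\pm^2-\tfrac13\operatorname{tr}A_\pm^3+O(a^4)\}.$$

Hence the first term of (A.10) is $\frac T4\|V\|_F^2+O(Ta^4)$, and $\mathbb EZ=O(Ta^3)$. Also,

$$Z-\mathbb EZ=-\tfrac14\sum_t(y_t^\top Qy_t-\operatorname{tr}Q),\qquad Q=(I+A_+)^{-1}-(I+A_-)^{-1},$$

and $\|Q+2V\|_F\le Ca^3$. It follows that

$$\operatorname{Var}Z=\tfrac T2\|V\|_F^2+O(Ta^4),\qquad \mathbb EZ^4\le C(T^2a^4+T^4a^{12}).$$

The terms in $T\|V\|_F^2$ cancel in (A.10). Since $a/\eta$ has bounded sub-Gaussian norm and $T\eta^2\le1$, the expected divergence per subject is at most $CT^2\eta^4$. The total is at most $CnT^2\eta^4=Cc'^2k$.

Finally, choose at least $\max(2,e^{ck})$ unit vectors $u$ at mutual distance at least $1/2$. Their slopes are at least $\eta/2$ apart, and Fano's inequality applies for small $c'$. ∎

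### A.5 Proof of Theorem 5

At a solution, $S(\gamma\gamma^\top)-\mu(\beta)=N(\gamma\gamma^\top)$ and $F=\langle N'(\gamma\gamma^\top),N''(\gamma\gamma^\top)\rangle_n$. The class $\mathcal G_D$ has $H\le Cp^2mL$. Lemma A.2 therefore gives (6) and (7) for all solutions at once, which is claim (1).

Claim (2) follows from (6), the rank-one form of (A.5), and (3).

For claim (3), suppose that $\mathcal C$ contains $D_0+1$ pairs $(v_l,b_l)$ whose slopes are at least $\rho$ apart. The map $W\mapsto\Sigma(W)$ has rank $D_0$. Hence there are coefficients with $\sum_l|c_l|=1$ such that $U=\sum_lc_lv_lv_l^\top$ satisfies $\Sigma(U)=0$. The vector $g=\sum_lc_l\mu(b_l)$ belongs to $\mathcal G_D$, and

$$g=N(U)-\sum_lc_l\{S(v_lv_l^\top)-\mu(b_l)\}.$$

Take the inner product with $g$. By (A.2) and (7),

$$\|g\|_n^2\le C\delta_1(\|g\|_n+\delta_1),$$

so $\|g\|_n\le C\delta_1$. Lemma A.3 now gives $\rho^{D_0}\le C\delta_1$.

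If $\rho$ is a sufficiently large multiple of $\delta_1^{1/D_0}$, a maximal $\rho$-separated set of slopes in $\mathcal C$ thus has at most $D_0$ members. The balls of radius $\rho$ around them cover all slopes in $\mathcal C$. ∎

### A.6 Proof of Theorem 6

Let $w(t)=(e^{2^lt})_{l=1}^p$ and $v_t=w(t)/\|w(t)\|$. The $D$ numbers $2^l+2^{l'}$ with $l\le l'$ are distinct. By the Vandermonde determinant, a symmetric matrix $A$ can be chosen uniquely to give $w(t)^\top Aw(t)$ any prescribed values at $t=1,\dots,D$. The same is true for prescribed derivatives of orders $0,\dots,D-1$ at zero.

In either case, define $A(z)$ by matching the function $\|w(t)\|^2e^{zt}$. Then $A$ is continuous and $A(0)=I$. For a small constant $\theta>0$, the matrices $\Sigma_i^0=A(\theta x_{i1})$ satisfy $\|\Sigma_i^0-I\|\le1/4$.

Matching values makes $(v_t,\theta te_1)$ a solution for each $t=1,\dots,D$. This proves claim (1).

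Matching derivatives gives, uniformly in $i$ and $|t|\le1$,

$$a_i(t):=e^{\theta tx_{i1}}-v_t^\top\Sigma_i^0v_t=O(|t|^D).$$

Let $P_t$ be the model with $\Sigma_i=\Sigma_i^0+a_i(t)v_tv_t^\top$. For small $t$, it satisfies (A2) and has the solution $(v_t,\theta te_1)$. Its divergence from $P_0$ is at most $CMt^{2D}$.

By Pinsker's inequality, $P_t$ and $P_0$ are within $\alpha$ in total variation whenever $|t|\le cM^{-1/(2D)}$. For each such $t$, the confidence set contains $\theta te_1$ with $P_0$-probability at least $1-2\alpha$. Integrating over $t$ proves claim (2). ∎

### A.7 Proof of Theorem 7

Condition on all $(x_i,\Sigma_i)$ and on the pilot observations. The weights are then fixed, and the variables $T_1\gamma^\top S_i^{(1)}\gamma/\lambda_i$ are independent $\chi^2_{T_1}$. Hence $|t(\gamma,\beta)-\beta_j|\le\zeta$ with probability at least $1-\alpha'$. Together with Theorem 5(1), this proves claim (1).

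*The matrix $J$.* For $a=a_0\gamma+a_\perp$ with $a_\perp\perp\gamma$,

$$x_i^\top d+h_i^\top a=a_0+x_i^\top d+h_i^\top a_\perp .$$

Apply (A4) to $U=a_\perp\gamma^\top+\gamma a_\perp^\top$. It shows that the $L^2$ norm of this variable is at least $c\|a_\perp\|$. By (A1), the norm is also at least $c(|a_0|+\|d\|)-C\|a_\perp\|$. Thus $J\succeq cI$.

*The weights.* The pilot criterion at its minimizer is at most its value at $(\gamma,\beta)$. By (A.5) and (A.9), the pilot estimate has error $O_P(T_0^{-1/2}n^{-1/4})$, up to the sign of $\gamma$. With that sign fixed,

$$n^{-1}\sum_i\|\hat h_i-h_i\|^2=O_P(1/T_0).$$

The weights $\omega_i^0=e_j^\top J^{-1}(x_i^\top,h_i^\top)^\top$ have bounded sub-Gaussian norm, and they satisfy $\mathbb E\omega_i^0x_i=e_j$ and $\mathbb E\omega_i^0h_i=0$. Sub-Gaussian tail bounds verify the first and third constraints of Step 3 for $\omega^0$. The left side of the second is $O_P(n^{-1/2}+T_0^{-1/2})$. So $\omega^0$ is feasible with probability tending to one, and

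$$\|\omega\|_n^2\le\|\omega^0\|_n^2=\{1+o_P(1)\}(J^{-1})_{jj}.$$

The sum defining $\zeta$ repeats each weight over $T_1$ independent terms, so its Lyapunov ratio is $O(T_1^{-1/2})$. The Berry–Esseen theorem gives

$$\zeta=\{1+o(1)\}\,\Phi^{-1}(1-\alpha'/2)\,\|\omega\|_n\sqrt{2/M}.$$

*The range of $t$.* Here $\epsilon\asymp T^{-1/2}n^{-1/4}$. By (6), (A.5) and (A.9), every $(v,b)\in\mathcal C$ has, after a choice of sign, $\xi=v-\gamma$ and $d=b-\beta$ with $\|\xi\|+\|d\|=O_P(\epsilon)$, uniformly over $\mathcal C$. Taylor expansion gives

$$v^\top\Sigma_iv\,e^{-x_i^\top b}-1=2h_i^\top\xi-x_i^\top d+O\{\|\xi\|^2+(x_i^\top d)^2\}.$$

The difference $t(v,b)-t(\gamma,\beta)$ therefore has four parts.

1. The term $d_j-\langle\omega,Xd\rangle_n$ is $O_P(\epsilon\sqrt{mL/n})$.
2. The term $2n^{-1}\sum_i\omega_ih_i^\top\xi$ is $O_P\{\epsilon(\rho_n+T_0^{-1/2})\}$.
3. The Taylor remainder is $O_P(\epsilon^2\sqrt{\log n})$.
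4. The change in sampling noise is at most $Cn^{-1}\sum_i|\omega_i|\,\|S_i^{(1)}-\Sigma_i\|(\|\xi\|+|x_i^\top d|)$. This is $O_P(\epsilon T^{-1/2})$, by the Cauchy–Schwarz inequality and the conditional independence of $\omega$ and $S^{(1)}$.

Each part is $o_P(\epsilon n^{-1/4})=o_P(M^{-1/2})$, uniformly over $\mathcal C$. The half-length of $\mathcal I_j$ is thus at most $\zeta+o_P(M^{-1/2})$, which proves claim (2). ∎
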